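# Chosen versus Random Hyperplanes for Linear Classification over Hashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether linear classifiers over $k$ hyperplane bits in $\mathbb R^m$ benefit from hyperplanes that are chosen rather than drawn independently, when the choice precedes the concept. For the label error on uniformly distributed instances, they do. For $k\ge m$, an explicit hash gives error $O(m/k)$ for every homogeneous halfspace, which is optimal even among nonlinear classifiers. Over random hyperplanes the best linear classifier typically has error of order $\sqrt{m/k}$, provided $k\ge m\ge6$ and $k$ is polynomial in $m$. For margins the answer is different. In fixed dimension $m\ge5$, every hyperplane hash needs $\Omega(\epsilon^{-2+2/(m-1)})$ bits to retain a constant fraction of a margin $\epsilon$ on all instances of a typical concept. Random hyperplanes attain this length for all concepts at once, with weights $\pm1$.

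## 1 Introduction

A client that reports documents to a server can send a short string of bits in place of each document. Rajaram and Scholz [20] proposed using the random hyperplane hash [6] for this purpose and learning linear classifiers over its bits. The hash is fixed before the concepts are known, and a deployed classifier only adds up weights.

Their bounds come from hashing the original classifier along with the instances. A margin $\epsilon$ then costs about $\epsilon^{-2}$ bits, and without a margin their simulations show a slowly decaying label error. This leaves open whether the cost comes from the weights, from the linearity of the classifier, or from the hyperplanes. Our question is whether a **better choice of hyperplanes** can shorten the hash when the **best linear classifier** is used for each concept.

We give two answers. (i) For label error on uniform instances, chosen hyperplanes give a quadratic improvement at hash lengths $k\ge m$ that are polynomial in the dimension (Theorems 1 and 2). (ii) For retaining a constant fraction of the margin in a fixed dimension $m\ge5$, random hyperplanes are optimal up to a constant factor, and the optimal exponent is smaller than 2 (Theorems 3 and 4).

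The closest work concerns binary embeddings and random features. Random hashes of length $O(m/\epsilon^2)$ preserve all angles to within $\epsilon$ [19]. Nonlinear decoders recover directions with error about $m/k$, up to logarithms, and counting cells shows that this is best possible [14]. Classifiers trained over random features have been analyzed asymptotically for $k$ proportional to $m$ [13]; Theorem 2 is nonasymptotic and covers all weights. Sufficient widths for separating general sets by random layers appear in [8,2].

Smooth functions of $m-1$ variables can be approximated by $k$ threshold units at rate $k^{-1/2-1/(2(m-1))}$. This holds uniformly if the units depend on the function [22], and in mean square if they are fixed [17]. Applied to the classifier's score, it would suggest $\epsilon^{-2+2/m}$ bits. Theorem 3 needs fewer, because it controls the score accurately only on the decision boundary. We know of no earlier matching lower bound for arbitrary hyperplanes.

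Sec. 2 gives definitions and known tools. Sec. 3 treats label error, Sec. 4 treats margins, and Sec. 5 concludes.

## 2 Hyperplane Hashing

We write $|\cdot|$ for the Euclidean norm and $\gamma_n$ for the standard Gaussian measure, and set $\operatorname{sign}0=1$. A concept is a unit vector $h\in\mathbb R^m$, which labels $x$ by $\operatorname{sign}(h\cdot x)$. The positive constants $c,C$ may change from line to line. They are absolute except in Sec. 4.1.

**Definition 1 (Hyperplane hash).** *Nonzero vectors $g_1,\dots,g_k\in\mathbb R^m$ define the hash $H(x)=(\operatorname{sign}(g_i\cdot x))_{i\le k}$. It is a random hyperplane hash (RHH) if the $g_i$ are independent standard Gaussian vectors.*

**Definition 2 (Label error and hash margin).** *For a given hash, let*
$$\operatorname{err}(h)=\inf_{w,b}\ \Pr_{x\sim\gamma_m}\big[\operatorname{sign}(w\cdot H(x)+b)\ne\operatorname{sign}(h\cdot x)\big],$$
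$$\Gamma(h,\epsilon)=\sup_{w\neq0}\ \inf_{|x|=1,\ |h\cdot x|\ge\epsilon}\ \frac{\operatorname{sign}(h\cdot x)\,w\cdot H(x)}{|w|\sqrt k}.$$

Only the direction of $x$ matters, so $\operatorname{err}$ is also the error under the uniform distribution on the sphere. The condition $|h\cdot x|\ge\epsilon$ is the robustness condition of [20], up to a constant factor in $\epsilon$.

Unless $g_i$ is parallel to $h$, it is a positive multiple of
$$u_i+a_ih,\qquad u_i\perp h,\quad |u_i|=1. \tag{1}$$

**Lemma 1.** *The following results are known.*

1. *For $k\ge m\ge2$, a hash takes at most $(ek/m)^m$ values. At most $2(ek/(m-1))^{m-1}$ of them have positive probability (Sauer's lemma and [7]).*
2. *A set of sign vectors of length $n$, with VC dimension at most $d$ and pairwise Hamming distances at least $\rho n$, where $\rho\le1$, has at most $(C/\rho)^d$ members [12].*
3. *Let $P_k$ be the empirical measure of $k$ independent samples from $P$, and let a class of sets have growth function $\Pi$. Except with probability $4\Pi(2k)e^{-ks^2/4}$, every set $A$ in the class has $P_k(A)\ge P(A)-s\sqrt{P(A)}$ [1].*
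4. *For a symmetric convex set $K$ and a symmetric slab $S$, $\gamma_n(K\cap S)\ge\gamma_n(K)\gamma_n(S)$ (Šidák and Khatri; see [21, Lemma 5]).*
5. *The Gaussian measure conditioned on a convex body is the image of $\gamma_n$ under a 1-Lipschitz gradient of a convex function [5].*
6. *Let $n\ge C$, let $K$ be symmetric and convex with $\gamma_n(K)\ge e^{-n/500}$, and let $y\in(-1,1)^n$. Some point of $(y+K)\cap[-1,1]^n$ has at least $cn$ coordinates equal to $\pm1$ [21, Corollary 10].*

## 3 Classifiers over Hyperplane Hashes

We first show that a suitable hash makes linear classifiers as accurate, up to a constant, as arbitrary ones over any hash. The construction applies the familiar thermometer code (see, e.g., [4]) to ratios of coordinates.

**Theorem 1.** *Let $k\ge m\ge2$.*

1. *There is a hash of length $k$ with $\operatorname{err}(h)\le Cm/k$ for every concept $h$.*
2. *For every hash of length $k$, the label error of the best function of $H(x)$, linear or not, is at least $cm/k$ on average over uniform $h$.*

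*Proof.* Let $n=\lfloor k/(2m)\rfloor$. We may assume $n\ge2$ in the first part. Put $\tau_l=(n/l)^2-1$ for $1\le l\le n$, and
$$q(r)=\sum_{l=1}^{n-1}\frac{\tau_l-\tau_{l+1}}2\big(\operatorname{sign}(r-\tau_l)+\operatorname{sign}(r+\tau_l)\big).$$
Away from the thresholds, $q$ rounds $r$ towards zero to the set $\{\pm\tau_l\}$. Since $\tau_l-\tau_{l+1}\le C(1+\tau_{l+1})^{3/2}/n$ and $1+\tau_1=n^2$,
$$|q(r)-r|\le C(1+|r|)^{3/2}/n .$$

Use the bits $\operatorname{sign}x_1$ and $\operatorname{sign}(x_j\pm\tau_lx_1)$ for $j\ge2$ and $l<n$, padded arbitrarily to length $k$. The score
$$h_1\operatorname{sign}x_1+\sum_{j\ge2}h_j\,q(x_j/|x_1|)=\frac1{|x_1|}\Big(h\cdot x+\sum_{j\ge2}h_je_j\Big)$$
is linear in these bits. Here $e_j=|x_1|q(x_j/|x_1|)-x_j$. Condition on $x_1$. The $e_j$ are then independent and symmetric, with
$$|e_j|\le\beta(1+|x_j|)^{3/2},\qquad \beta=C(1+|x_1|)^{3/2}|x_1|^{-1/2}/n .$$

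Let $h'=(h_2,\dots,h_m)$. If $h'=0$ there is no error. Otherwise split $\{2,\dots,m\}$ into $A$ and $B$ so that $|h_A|^2\ge|h'|^2/3$, and either $|h_B|^2\ge|h'|^2/3$ or $A$ is a singleton. An error implies
$$|h\cdot x|\le2|h_A\cdot e_A|\quad\text{or}\quad|h\cdot x|\le2|h_B\cdot e_B|.$$
Conditioning on $x_B$ bounds the probability of the second event by $C\,\mathbb E|h_B\cdot e_B|/|h_A|\le C\beta$. The first event is bounded in the same way if $|h_B|^2\ge|h'|^2/3$.

If $A=\{j\}$, condition on all other coordinates. On $l\le|x_j|<l+1$, the first event confines $x_j$ to an interval of length $4\beta(l+2)^{3/2}$. Summing against the Gaussian density again gives $C\beta$. As $\mathbb E\beta\le C/n$, the first part follows.

The second part is an averaged cell count, as in [14]. Let $x,x'$ be uniform on the sphere, and conditionally independent given a common hash value. A cap of angular radius $r\le\pi/2$ has measure at most $r^{m-1}/2$. Summing over cells with Lemma 1(1) gives
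$$\Pr[\angle(x,x')\le r]\le\big(ekr/(m-1)\big)^{m-1}\le\tfrac12\quad\text{for } r=\frac{m-1}{2ek}.$$
A uniform concept thus labels $x$ and $x'$ differently with probability at least $r/(2\pi)$. When it does, every function of the hash errs on one of them. □

### 3.1 Comparison with Random Hyperplanes

For an RHH, the weights $w=H(h)$ mislabel a unit vector $x$ with probability at most $e^{-ck(h\cdot x)^2}$ [20, Theorem 1]. Their expected label error is therefore $O(\sqrt{m/k})$. At polynomial hash lengths, no training improves this by more than a constant factor.

**Theorem 2.** *Let $k\ge m\ge6$ and fix $h$. With probability at least $1-C/k$, an RHH satisfies*
$$\operatorname{err}(h)\ge\frac{c}{k^{24/(m-4)}\log^2k}\sqrt{\frac mk}.$$
*If $k\le m^A$, then on the same event $\operatorname{err}(h)\ge c_A\sqrt{m/k}$, where $c_A>0$ depends only on $A$.*

*Proof.* Use the notation (1). We have $\mathbb Ea_i^2=1/(m-3)$ and $\mathbb Ea_i^4\le C/m^2$. By Chebyshev's inequality, $\sum a_i^2\le Ck/m$ except with probability $C/k$.

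The squared projection of $u_i$ on the span of three other $u_j$ has law $\mathrm{Beta}(\frac32,\frac{m-4}2)$. It exceeds $y$ with probability at most $C\sqrt m\,(1-y)^{(m-4)/2}$. Except with probability $C/k$, all these projections therefore have length at most $\varrho$, where $1-\varrho^2=k^{-12/(m-4)}$. Fix a hash with both properties.

Let $D$ be the least odd positive integer with $\varrho^D\le k^{-3}$. Then $D\le Ck^{12/(m-4)}\log k$. Since $\varrho^2\le12\log k/(m-4)$, the integer $D$ is bounded in terms of $A$ when $k\le m^A$. It suffices to prove
$$\operatorname{err}(h)\ge cD^{-2}\sqrt{m/k}. \tag{2}$$

Constant classifiers have error $1/2$, so fix $w\ne0$ and $b$. For a standard Gaussian $z\in h^\perp$ and $0<t\le1$, put
$$N(z)=\sum_iw_i\operatorname{sign}(u_i\cdot z),\qquad S(z)=2\sum_i|w_i|\,\mathbf 1\{|u_i\cdot z|\le t|a_i|\}.$$
If $|N(z)+b|>S(z)$, the classifier is constant on the segment $z+[-t,t]h$ and errs on half of it. If $|N(z)|>S(z)$, this happens at $z$ or at $-z$. Hence the label error is at least
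$$ct\Pr[|N|>S]. \tag{3}$$

To show that $N$ is often large, we rotate a Gaussian pair, a device also used in [15]. Let $z'$ be an independent copy of $z$, and set
$$z_j=z\cos\tfrac{j\pi}D+z'\sin\tfrac{j\pi}D,\qquad X=\sum_{j=0}^{D-1}(-1)^jN(z_j).$$
If $\omega_i$ is the polar angle of $(u_i\cdot z,u_i\cdot z')$, then $X=\sum_iw_i\psi(\omega_i)$, where
$$\psi(\omega)=\sum_{j=0}^{D-1}(-1)^j\operatorname{sign}\cos(\omega-j\pi/D).$$
This function has mean zero. As $D$ is odd, its jumps alternate between $2$ and $-2$ at spacing $\pi/D$. So $\psi$ is a $\pm1$ square wave whose frequencies are odd multiples of $D$. As a function on the Gaussian plane, it is orthogonal to all polynomials of degree less than $D$.

Condition $\psi(\omega_i)$ on the projections of $z,z'$ onto the span of at most three other $u_j$. This applies the Gaussian noise operator with correlation at most $\varrho$, so the result has $L^2$ norm at most $\varrho^D$. Every product of two or four distinct $\psi(\omega_i)$ thus has mean at most $k^{-3}$ in absolute value. Consequently
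$$\mathbb EX^2\ge|w|^2/2,\qquad\mathbb EX^4\le4|w|^4 .$$
The Paley–Zygmund inequality gives $\Pr[|X|\ge|w|/2]\ge1/64$. Each $z_j$ is standard Gaussian, so
$$\frac1{64}\le D\Pr[|N|>S]+\frac{2D\,\mathbb ES}{|w|}\le D\Pr[|N|>S]+CDt\sqrt{k/m}.$$
For $t=c\sqrt{m/k}/D$ we get $\Pr[|N|>S]\ge1/(128D)$. Now (3) gives (2). □

## 4 Large Margin Classifiers

The chosen hash of Sec. 3 is inaccurate near $x_1=0$, and its classifiers use very unequal weights. We now require a margin on every robust instance. Throughout this section,
$$d=m-2,\qquad\Delta(n)=m(n/m)^{(d-1)/(2d)},\qquad\text{and so}\quad 2-\tfrac2{m-1}=\tfrac{2d}{d+1}.$$

**Theorem 3.** *There are absolute constants $C_0,c>0$ with the following property. Let $m\ge4$, $0<\epsilon\le1$ and*
$$k\ge C_0\,m\,\epsilon^{-2+2/(m-1)}.$$
*With probability at least $1-e^{-c\epsilon k}$ over an RHH, every concept $h$ has weights $w\in\{\pm1\}^k$ such that*
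$$\operatorname{sign}(h\cdot x)\,\frac{w\cdot H(x)}k\ge c\,|h\cdot x|\qquad\text{for all unit $x$ with }|h\cdot x|\ge\epsilon.$$
*In particular, $\Gamma(h,\epsilon)\ge c\epsilon$ for all $h$.*

We need two lemmas. The first is Matoušek's chaining argument [18], in the Gaussian form of Giannopoulos [10].

**Lemma 2.** *For each $\delta>0$ there is $L=L(\delta)$ such that, for all $d\ge2$ and $v_1,\dots,v_n\in\mathbb R^{d+1}$, the set*
$$K=\Big\{y\in[-L,L]^n:\ \Big|\sum_iy_i\operatorname{sign}(v_i\cdot\theta)\Big|\le L\Delta(n)\text{ for all }\theta\Big\}$$
*has $\gamma_n(K)\ge e^{-\delta n}$.*

*Proof.* Scale $\theta$ so that $\theta_1\in\{-1,0,1\}$. This splits the sign vectors into three families of VC dimension at most $d$. By Lemma 1(2), a maximal subset with Hamming distances greater than $n2^{-j}$ has at most $(C_12^j)^d$ members. Link each member to a nearest one at level $j-1$. Every sign vector is then a finite sum of one link per level $j\ge0$. Level $j$ has at most $(C_12^j)^d$ links, each of length at most $3\sqrt{n2^{-j}}$.

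For a small $\tau$, define $j_0\in\mathbb R$ by $(C_12^{j_0})^d=\tau n$, and write $s=j-j_0$. For each link $\ell$ of level $j$, impose $|\ell\cdot y|\le\lambda_j|\ell|$, where $\lambda_j=2^s$ if $s<0$ and $\lambda_j=3\sqrt d\,2^{s/4}$ otherwise. By Lemma 1(4), the intersection of these slabs has measure at least
$$\exp\Big(-C\tau n\Big[\sum_{s<0}2^{sd}(1+|s|)+\sum_{s\ge0}2^{-sd}\Big]\Big)\ge e^{-C\tau n}.$$
On this intersection, all the sums defining $K$ are at most $C\sqrt{dn2^{-j_0}}\le C\tau^{-1/2}\Delta(n)$. Take $\tau$ small and then $L$ large, and add the slabs $|y_i|\le L$. □

The second lemma moves a Gaussian vector into such a set while controlling each coordinate. Contraction maps were used for discrepancy in [9], and [23] makes small corrections to random samples in a similar spirit.

**Lemma 3.** *Let $\delta$ be a small enough absolute constant, and let $K\subset\mathbb R^n$ be a symmetric convex body with $\gamma_n(K)\ge e^{-\delta n}$. There are a set $J$ of at least $n/2$ coordinates and a 1-Lipschitz map $\Phi:\mathbb R^J\to K\cap\mathbb R^J$ with $\mathbb E|\Phi_i(\xi)-\xi_i|\le1/10$ for every $i\in J$, where $\xi$ is standard Gaussian.*

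*Proof.* Choose $J$ to maximize $e^{2\delta|J|}\gamma_J(K\cap\mathbb R^J)$, with value 1 for the empty set. Comparison with the full set gives $|J|\ge n/2$.

Let $Y$ be Gaussian on $\mathbb R^J$ conditioned on $K$. By symmetry and log-concavity, the slice $y_i=0$ has the largest Gaussian measure among the slices parallel to it. Comparison with $J\setminus\{i\}$ then shows that the density of $Y_i$ is at most $e^{2\delta}$ times the standard normal density. For small $\delta$, this forces $\mathbb EY_i^2\ge0.99$.

Take $\Phi$ from Lemma 1(5). Its Jacobian $Q$ is symmetric with $0\preceq Q\preceq I$ almost everywhere, and $\mathbb E\Phi_i=0$. The Gaussian Poincaré inequality and integration by parts give
$$\mathbb E\Phi_i^2\le\mathbb E(Q^2)_{ii}\le\mathbb EQ_{ii}=\mathbb E\,\xi_i\Phi_i .$$
Hence $\mathbb E(\Phi_i-\xi_i)^2\le1-\mathbb E\Phi_i^2\le0.01$. □

*Proof of Theorem 3.* Fix $\delta\le1/1000$ as in Lemma 3, and let $L=L(\delta)$. The hypothesis and $d\ge2$ give
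$$\epsilon k\ge\sqrt{C_0}\,\Delta(k),\qquad m\log^3(ek/m)\le C\Delta(k). \tag{4}$$
One bit separates two vectors at angle $\varphi$ with probability $\varphi/\pi$. By Lemma 1(1,3) and (4), except with probability $e^{-c\epsilon k}$, all pairs at any angle $\varphi\ge\epsilon/2$ differ in at least $k\varphi/(2\pi)$ bits.

*Step 1: reduction to the boundary.* Fix $h$ and write $g_i=\sigma_i\alpha_ih+v_i$, with $\sigma_i=\pm1$, $\alpha_i>0$ and $v_i\perp h$. Condition on the $\alpha_i$ and $v_i$. Let $x=h\sin\varphi+\theta\cos\varphi$, where $\theta\perp h$ is a unit vector and $\epsilon/2\le\varphi\le\pi/2$.

The hash $H(\theta)$ does not depend on $\sigma$, and $H_i(x)=H_i(\theta)$ whenever $\sigma_i=H_i(\theta)$. Let $B$ be the set of $i$ for which these two bits would differ if $\sigma_i=-H_i(\theta)$. They actually differ on $Z=\{i\in B:\sigma_i=-H_i(\theta)\}$. Thus
$$w\cdot H(x)=w\cdot H(\theta)+2\sum_{i\in Z}\sigma_iw_i. \tag{5}$$
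The pairs $(B,H(\theta))$ do not depend on $\sigma$. Each is determined by three sign vectors, so there are at most $M=(ek/m)^{3m}$ of them. On the event above, $|B|\ge|Z|\ge k\varphi/(2\pi)$.

*Step 2: real weights.* Multiply the $\sigma_i$ by independent half-normal variables to obtain a standard Gaussian vector $\xi$. Apply Lemmas 2 and 3 to the $v_i$, remove the resulting set $J$, and repeat on the remaining coordinates. Together the maps form a 1-Lipschitz map $\xi\mapsto y\in[-L,L]^k$ with $\mathbb E|y_i-\xi_i|\le1/10$ and
$$|y\cdot H(\theta)|\le L\sum_{r\ge0}\Delta(2^{-r}k)\le C\Delta(k)\quad\text{for all }\theta.$$
Moreover,
$$\sum_{i\in Z}\sigma_iy_i\ge\sum_{i\in B}\big[(-H_i(\theta)\xi_i)_+-|y_i-\xi_i|\big].$$
The right side is $3\sqrt{|B|}$-Lipschitz in $\xi$ and has mean at least $0.29|B|$. By Gaussian concentration, it is at least $|B|/4$ for all pairs with $|B|\ge\epsilon k/(4\pi)$, except with probability $Me^{-c\epsilon k}$.

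*Step 3: rounding.* Start from $y/L$, and let $I$ be the set of fractional coordinates. Take the body of Lemma 2 for $(v_i)_{i\in I}$ and intersect it with the at most $M$ slabs
$$\Big|\sum_{i\in Z\cap I}\sigma_iy_i'\Big|\le C\sqrt{|Z|\log M}.$$
By Lemma 1(4), this loses at most half its measure. Lemma 1(6) therefore fixes a constant fraction of $I$. After $O(\log(ek/m))$ rounds at most $Cm$ coordinates remain, and we round these arbitrarily.

The changes to the first term of (5) form a geometric series. For large $C_0$, the resulting $w\in\{\pm1\}^k$ satisfies, by (4) and (5),
$$w\cdot H(x)\ge\frac{|B|}{2L}-C\Delta(k)-C\sqrt{|B|\,m\log^3(ek/m)}\ge\frac{|B|}{4L}\ge ck\varphi .$$

*Step 4: all concepts.* Apply this to an $\epsilon/2$-net of at most $(C/\epsilon)^m$ concepts. By (4), the total failure probability is at most $e^{-c\epsilon k}$. Give each $h$ the weights of its nearest net point $\tilde h$. If $h\cdot x\ge\epsilon$, then $\tilde h\cdot x\ge(h\cdot x)/2$, which proves the claim for positive instances. Almost surely, $H(-x)$ and $-H(x)$ differ in fewer than $m$ places for every $x\ne0$. By (4), the claim follows for negative instances as well. □

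### 4.1 Comparison with Arbitrary Hyperplanes

No arrangement of hyperplanes improves the exponent of Theorem 3.

**Theorem 4.** *For $m\ge5$ and $\kappa,p\in(0,1)$ there is $c_0=c_0(m,\kappa,p)>0$ with the following property. Let $0<\epsilon\le1/2$. For every hyperplane hash of length*
$$k\le c_0\,\epsilon^{-2+2/(m-1)},$$
*a uniformly random concept has $\Gamma(h,\epsilon)\le\kappa\epsilon$ with probability at least $1-p$.*

The proof bounds the size of the score on the decision boundary from both sides. The lower bound follows the Fourier method of Beck [3]. The upper bound must allow for clustered normals, and this is where the random choice of $h$ helps. From here on, $c$ and $C$ may depend on $m$ and $p$.

Identify the unit sphere of $h^\perp$ with $S^d$, and let $\|\cdot\|$ be the $L^2$ norm for its uniform probability measure. We use three standard facts.

- The heat operator $P_\eta$ multiplies spherical harmonics of degree $\ell$ by $e^{-\eta^2\ell(\ell+d-1)}$. Its kernel is positive, has integral 1, and for $\eta\le2$ satisfies $p_\eta+\eta|\nabla p_\eta|\le C\eta^{-d}e^{-c|u-v|^2/\eta^2}$ [16].
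- On odd degrees, the kernel $\operatorname{sign}(u\cdot\theta)$ has multipliers of absolute value between $c\ell^{-(d+1)/2}$ and $C\ell^{-(d+1)/2}$ [11, Sec. 3.4].
- The Funk transform $R$ sends a point mass at $u$ to the uniform probability measure on $S^d\cap u^\perp$. Its multipliers are $O((1+\ell)^{-(d-1)/2})$ [11, Sec. 3.4].

In the notation (1), let $a_i^T$ be $a_i$ clipped to $[-T,T]$. Put $\pi_i(v)=p_\eta(v,u_i)$, let $\bar a(v)$ be the $\pi$-weighted mean of the $a_i^T$, and define
$$V_{\eta,T}=\sum_i\pi_i(a_i^T-\bar a)^2=\frac{\sum_{i,j}\pi_i\pi_j(a_i^T-a_j^T)^2}{2\sum_i\pi_i}.$$
The next lemma says that, for most concepts, normals with nearby $u_i$ mostly have nearby $a_i$.

**Lemma 4.** *Fix any hash with $d\ge3$. Let $0<\tau\le1/4$ and $\beta=\tau k^{-1/d}$. With probability at least $1-p$ over $h$:*

1. *$\sum|a_i|^3\le Ck$ and $\max|a_i|\le Ck^{1/(d+1)}$;*
2. *$\|V_{\eta,\eta^{-2}}\|\le Ck\eta^{5/4-d/2}$ for all $\eta=2^j\beta\le1$, $j\ge0$;*
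3. *$\int V_{2\beta,T}\le C\tau^2k$ for all $T$.*

*Proof.* We have $\Pr[|a_i|>y]\le Cy^{-(d+1)}$, which gives the first part.

Let $E$ be a plane containing $g_i$ and $g_j$. Write $h=\sqrt{1-s^2}\,e+se'$ with unit vectors $e\in E$ and $e'\perp E$. Then $s$ and $e$ are independent, $e$ is uniform, and $\Pr[s\le y]\le y^d$. Since $u_i+a_ih\perp e'$, we have $a_i=-u_i\cdot e'/s$, and likewise for $j$. Hence $|a_i-a_j|\le|u_i-u_j|/s$. Also $|a_i|\le|\cot\angle(g_i,e)|$. Therefore
$$\Pr\big[|u_i-u_j|\le r,\ |a_i-a_j|>y\big]\le C\min(1,r/y)^d\min(1,1/y). \tag{6}$$

By Cauchy–Schwarz and the semigroup property,
$$\|V_{\eta,T}\|^2\le\sum_{i,j}p_{\sqrt2\eta}(u_i,u_j)(a_i^T-a_j^T)^4 .$$
For $T\ge1$, (6) gives $\mathbb E[(a_i^T-a_j^T)^4;\,|u_i-u_j|\le r]\le Cr^3(1+\log T)$. Integrating against the kernel bound yields
$$\mathbb E\|V_{\eta,\eta^{-2}}\|^2\le Ck^2\eta^{3-d}(1+\log(1/\eta)).$$
Markov's inequality, summed over the scales, proves the second part.

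For the third part, pairs with $|a_i-a_j|\le\tau$ contribute at most $\tau^2k$ in total. Any other pair contributes at most
$$(a_i-a_j)^2\int\min(\pi_i,\pi_j)\le C(a_i-a_j)^2e^{-c|u_i-u_j|^2/\beta^2}.$$
By (6), the expected sum over these other pairs is at most $Ck^2\beta^d\tau^{2-d}=C\tau^2k$. Apply Markov's inequality once more. □

*Proof of Theorem 4.* Append the normals $-g_i$, and replace each weight $w_i$ by $w_i/2$ on $g_i$ and $-w_i/2$ on $-g_i$. This preserves $|w|\sqrt k$, and it preserves the score almost everywhere. We write $k$ for the doubled length.

Put $t=2\epsilon$ and $\lambda=tk^{(d+1)/(2d)}$, which is small when $c_0$ is. We will choose $\tau$ in terms of $m,\kappa,p$, and then require $\lambda$ to be small in terms of all four.

Suppose that $h$ satisfies Lemma 4 and that $\Gamma(h,\epsilon)>\kappa\epsilon$. Normalize the corresponding weights by $|w|=k^{-1/2}$. On $S^d$, define
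$$F(\theta)=\sum_iw_i\operatorname{sign}(u_i\cdot\theta+ta_i),\qquad N(\theta)=\sum_iw_i\operatorname{sign}(u_i\cdot\theta),$$
$$\nu=\sum_iw_i\delta_{u_i},\qquad\mu=\sum_iw_ia_i\delta_{u_i},\qquad X=\|P_\beta N\|.$$
Then $\nu$ and $N$ are odd. Since $t/\sqrt{1+t^2}\ge\epsilon$, we have $F\ge\kappa t/2$ almost everywhere. For every $\eta$ and $T$,
$$P_\eta\mu=\bar a\,P_\eta\nu+\sum_iw_i\pi_i(a_i^T-\bar a)+\sum_iw_i\pi_i(a_i-a_i^T). \tag{7}$$
The square of the middle term is at most $(\sum w_i^2\pi_i)V_{\eta,T}$. For the last term, Lemma 4(1) gives $\sum|w_i||a_i-a_i^T|\le CT^{-1/2}$.

*Step 1: linearization.* Fix $u\in S^d$. Let $f$ be the density of $u\cdot\theta$, and let $\chi_s$ be the uniform probability measure on $\{u\cdot\theta=-s\}$. As measures,
$$\operatorname{sign}(u\cdot\theta+b)-\operatorname{sign}(u\cdot\theta)=2\int_0^bf(s)\chi_s\,ds .$$
For $|s|\le1/2$, the kernel bounds show that $P_\beta(f(s)\chi_s-f(0)\chi_0)$ has supremum norm at most $C/\beta$ and $L^1$ norm at most $C|s|/\beta$. Its $L^2$ norm is thus at most $C|s|^{1/2}/\beta$.

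Apply this with $b=ta_i$, noting that $t\max|a_i|\le C\lambda\le1/2$ and $\sum|w_i||a_i|^{3/2}\le C$. As $d\ge3$,
$$\|P_\beta(F-N)-2f(0)\,t\,P_\beta R\mu\|\le Ct^{3/2}/\beta\le Ct\sqrt\lambda/\tau. \tag{8}$$
Taking means shows that $\sum w_ia_i\ge c\kappa$ when $\lambda$ is small.

*Step 2: $X$ is large.* Integrate (7) with $\eta=2\beta$. By Lemma 4(3),
$$c\kappa\le T\|P_{2\beta}\nu\|+C\tau+CT^{-1/2}.$$
Fix $\tau$ small and $T$ large so that the last two terms total at most $c\kappa/2$. Comparing multipliers gives $\|P_{2\beta}\nu\|\le C\beta^{-(d+1)/2}X$. Hence, for some $c_1=c_1(m,\kappa,p)>0$,
$$X\ge c_1k^{-(d+1)/(2d)}=c_1t/\lambda. \tag{9}$$

*Step 3: $X$ is small.* Since $P_\beta F\ge0$, the function $|P_\beta(F-N)|$ dominates the negative part of the odd function $P_\beta N$. So, by (8),
$$X\le\sqrt2\,\|P_\beta(F-N)\|\le Ct+Ct\|P_\beta R\mu\|. \tag{10}$$
Summing over $\eta=2^j\beta\le1$, we have
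$$\|P_\beta R\mu\|^2\le C\sum_\eta\eta^{d-1}\|P_\eta\mu\|^2 .$$
To see this in degree $\ell$, use the term with $\eta$ closest to $1/(1+\ell)$ if $1+\ell\le1/\beta$, and the term $\eta=\beta$ otherwise.

Now insert (7) with $T=\eta^{-2}$, and use $\|\pi_i\|\le C\eta^{-d/2}$. The middle term has squared norm at most $C\eta^{5/4-d}$, by Lemma 4(2). The last term has squared norm at most $C\eta^{2-d}$. Both bounds are summable after multiplication by $\eta^{d-1}$, so
$$\|P_\beta R\mu\|^2\le C+Ck^{2/(d+1)}\sum_\eta\eta^{d-1}\|P_\eta\nu\|^2. \tag{11}$$

Let $\Lambda=\log(1/\beta)$. Degrees $\ell\le\Lambda/\eta$ contribute at most $C(\Lambda/\eta)^{d+1}X^2$ to $\|P_\eta\nu\|^2$. Since $\sum|w_i|\le1$, the higher degrees contribute at most
$$C\sum_{\ell>\Lambda/\eta}\ell^{d-1}e^{-2\eta^2\ell^2}\le C\beta^{-d}e^{-\Lambda^2}\le C\beta^2 .$$
Substituting into (11) and (10) gives
$$X\le Ct+C\lambda\tau^{-1}\Lambda^{(d+1)/2}\,k^{-\frac12+\frac1{2d}+\frac1{d+1}}\,X .$$
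The exponent of $k$ is at most $-1/12$, and $\Lambda=\log(1/\tau)+(\log k)/d$. For small $\lambda$, the coefficient of $X$ is therefore at most $1/2$, uniformly in $k$. Thus $X\le Ct$, which contradicts (9) when $\lambda$ is small enough. □

## 5 Conclusion

The value of choosing the hyperplanes depends on what is asked of the classifier. On uniform instances, with $k\ge m\ge6$ and $k$ polynomial in $m$, it lowers the best linear label error from order $\sqrt{m/k}$ to the optimal order $m/k$. For retaining a sufficiently small constant fraction of the margin in fixed dimension $m\ge5$, the optimal length is $\Theta(\epsilon^{-2+2/(m-1)})$. Random hyperplanes attain it with one bit per weight.

Our comparison concerns $k\ge m$ and does not address short hashes of sparse documents. Theorem 4 leaves open the case $m=4$ and the dependence of its constant on $m$. We also do not know whether it remains true when the classifier only has to separate the robust instances, with no requirement on its margin.
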